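# The Exact Threshold for Weakly Submodular Maximization over Matroids with Feasible Queries and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every $\gamma\in(0,1)$, the optimal ratio for maximizing a monotone $\gamma$-weakly submodular function over a matroid when only independent sets can be evaluated. The threshold $\lambda_\gamma$ is given by an explicit delay differential equation. A polynomial-time exchange algorithm attains $\lambda_\gamma-\varepsilon$, whereas $\lambda_\gamma+\varepsilon$ requires exponentially many queries, even on partition matroids. The same number is the approximation threshold for adversarial bandit feedback.

For every $\gamma\ge1/4$, the threshold equals the Poisson exchange ratio $\rho_\gamma=1-(\gamma/(2-\gamma))^{\gamma^2/(2(1-\gamma))}$ of Fu et al. (2026). For small $\gamma$ it is strictly larger: $\lambda_\gamma=\rho_\gamma+(C+o(1))\gamma^2$ with $C\approx0.288$.

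## 1. Introduction

Many objectives in feature selection and data summarization have diminishing returns only approximately. Following Das and Kempe (2011), a monotone function $f:2^U\to\mathbb R_+$ is *$\gamma$-weakly submodular* if

$$\sum_{e\in B\setminus A}f(e\mid A)\ge\gamma\,\bigl(f(B)-f(A)\bigr)\qquad\text{for all }A\subseteq B\subseteq U.$$

Under a cardinality constraint the optimal ratio is $1-e^{-\gamma}$ (Das and Kempe, 2011; Harshaw et al., 2019). For matroids, Chen et al. (2018) obtained $(1+1/\gamma)^{-2}$. Fu et al. (2026) raised this to $\rho_\gamma$ with their Maximum-Gain Poisson Exchange algorithm (MGPE). Their numerical experiments suggest that the analysis of MGPE is nearly tight for large $\gamma$, and they leave small $\gamma$ open.

Both matroid algorithms make only *feasible queries*: they evaluate $f$ only on independent sets. This is the natural access when a set must be deployed in order to be measured.

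> **Q1.** Is $\rho_\gamma$ a feature of one algorithm, or a limit for all algorithms with feasible queries?

Fu et al. also attain $\rho_\gamma-\varepsilon$ online when each objective is revealed in full. Under bandit feedback the learner sees only the value of the set it plays, so every query is feasible.

> **Q2.** Which approximation ratios can be learned from bandit feedback?

### 1.1 Our Results

Fix $\gamma\in(0,1)$, and put $\kappa=(1-\gamma)/\gamma$ and $\mu=2\kappa$. Let $\psi$ solve $\psi(0)=1$ and

$$-\psi'(t)=\gamma\,\mathcal H[\psi](t),\qquad \mathcal H[\psi](t)=\max\left\{\frac{\psi(t)}{1+\mu t},\ \max_{0\le s\le t}\frac{\psi(t)-t^\gamma\psi(s)}{(1+s)(1-t)}\right\}.\tag{1}$$

Define $\lambda_\gamma=1-\psi(1)$. Throughout, $n=|U|$ and $k$ is the rank. Running-time claims assume that $\gamma$ is rational.

**Theorem 1.** *Let $\varepsilon>0$.*

1. *A randomized algorithm with feasible queries and running time $\mathrm{poly}(n,1/\varepsilon)$ achieves expected ratio $\lambda_\gamma-\varepsilon$ on every matroid.*
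2. *Every randomized algorithm with feasible queries and expected ratio $\lambda_\gamma+\varepsilon$ needs $e^{\Omega_{\gamma,\varepsilon}(n)}$ queries, even on partition matroids with unit capacities.*

The hard functions are $\gamma$-weakly submodular on all of $2^U$. Our second result evaluates the threshold.

**Theorem 2.** *If $\gamma\ge1/4$, then $\lambda_\gamma=\rho_\gamma$. In contrast, $\lambda_{0.1}>\rho_{0.1}$, and as $\gamma\to0$,*

$$\lambda_\gamma=\rho_\gamma+(C+o(1))\gamma^2,\qquad C=\int_0^1\Bigl(\frac{\ln(1/t)}{1-t}-\frac1{2t}\Bigr)_+dt\approx0.288 .$$

Thus $\lambda_\gamma\sim\frac12\gamma^2\ln(1/\gamma)$, while the previous upper bound $1-e^{-\gamma}$ has order $\gamma$. Our third result answers Q2. The $\rho$-regret $\mathrm{Reg}_\rho$ is defined in Section 4.

**Theorem 3.** *Under adversarial bandit feedback, the following hold.*

1. *On every matroid, some learner has $\mathrm{Reg}_{\lambda_\gamma}(T)=O((k^5n\ln n)^{1/3}T^{2/3})$. It runs in polynomial time on unit-capacity partition matroids.*
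2. *On every matroid, a polynomial-time learner has $\mathrm{Reg}_{\rho_\gamma}(T)=O((kn^2)^{1/3}T^{2/3})$.*
3. *For every $\varepsilon>0$ there are $a>0$ and arbitrarily large partition matroids on which every learner has worst-case $\mathrm{Reg}_{\lambda_\gamma+\varepsilon}(T)\ge\varepsilon T/2$ for all $T\le e^{an}$.*

A bound on the horizon is necessary in part 3, since a learner can treat each base as an arm.

### 1.2 Related Work

**Table 1.** Ratios for $\gamma$-weakly submodular maximization over matroids, up to $\varepsilon$.

| Work | Access | Achievable | Upper bound |
|---|---|---|---|
| Chen et al. (2018) | feasible queries | $(1+1/\gamma)^{-2}$ | |
| Harshaw et al. (2019) | arbitrary queries | | $1-e^{-\gamma}$ |
| Fu et al. (2026) | feasible queries; online with full information | $\rho_\gamma$ | |
| **This paper** | feasible queries; bandit | $\lambda_\gamma$ | $\lambda_\gamma$ |

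**Weakly submodular maximization.** Standard greedy has no constant ratio over matroids (Ward and Feldman, 2026). MGPE builds on the Poisson process of Ganz Rozenman et al. (2026), and its drift inequality is the first branch of (1). The case $s=0$ of the second branch uses an idea of Chen et al. (2018): a random part of the optimum retains some of its value. Our algorithm is a non-oblivious local search in the sense of Filmus and Ward (2014).

**Query lower bounds.** We hide an optimal base with a logarithmic cutoff, following Vondrák (2013). Blocks with one bad and one good element come from the factor-revealing linear program of Fu et al. For the smaller class of weakly DR-submodular functions, Pedramfar and Aggarwal (2026) determine the optimal ratios with feasible queries. Without a curvature bound, the ratio there remains $1-e^{-\gamma}$.

**Bandit maximization.** Wan and Zhang (2026) obtain sublinear $(1-1/e)$-regret for submodular rewards over matroids. Our learners use their exchange policies and balanced exchange matrices.

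## 2. Preliminaries

### 2.1 Notation and Weak Submodularity

All set functions are monotone with $f(\varnothing)=0$, and $f(e\mid A)=f(A+e)-f(A)$. The $\gamma$-weakly submodular functions on $U$ form a convex cone. They are closed under *substitution*: for any map $\pi:U'\to U$, the function $A\mapsto f(\pi(A))$ is again $\gamma$-weakly submodular, because repeated images only add nonnegative marginals.

### 2.2 Matroids and Exchange Maps

We assume that the matroid has no loops and write $\mathcal B$ for its bases. A pair $(i,j)$ with $i\in S$ is an *exchange* for $S\in\mathcal B$ if $S-i+j\in\mathcal B$. We allow $j=i$. We use two known facts.

- For $S,O\in\mathcal B$ there is a bijection $h_{S,O}:S\to O$ such that every $(i,h_{S,O}(i))$ is an exchange (Brualdi, 1969).
- For $S\in\mathcal B$ and $\mathbf x$ in the base polytope, one can compute in polynomial time a nonnegative matrix $Q_S^{\mathbf x}$ supported on exchanges, with row sums $1$ and column sums $x_j$ (Wan and Zhang, 2026).

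### 2.3 Multilinear Extension

Let $F$ be the multilinear extension of $f$. Weak submodularity for a pair gives $f(j\mid R+i)\le f(j\mid R)/\gamma+\kappa f(i\mid R)$. Averaging yields, for every exchange $(i,j)$, the inequality of Fu et al. (2026, Lemma 9):

$$(1+\kappa t)\nabla_jF(t\mathbf 1_{S-i})+\kappa t\,\nabla_iF(t\mathbf 1_{S-i})\ \ge\ \mathbb E_{R\sim t\mathbf 1_S}[f(j\mid R)].\tag{2}$$

Summed over $j\in O$, the right side is at least $\gamma(f(O)-F(t\mathbf 1_S))$.

### 2.4 The Threshold Equation

Put $q_0(t)=1/(1+\mu t)$ and $\psi_0(t)=(1+\mu t)^{-\gamma/\mu}$. Then $-\psi_0'=\gamma q_0\psi_0$ and $1-\psi_0(1)=\rho_\gamma$.

**Lemma 4.** *Equation (1) has a unique solution on $[0,1)$, which extends to a positive $C^1$ function on $[0,1]$. The function $q=-\psi'/(\gamma\psi)$ is nonincreasing, and $q_0\le q\le1$. In particular, $\psi$ is log-convex and $\lambda_\gamma\ge\rho_\gamma$.*

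## 3. Weighted Maximum-Gain Exchange

Let $\bar f_m(S)$ be the mean of $f$ over the $m$-element subsets of $S$. For weights $c_1,\dots,c_k\ge0$ with sum at most $1$, define

$$\Phi(S)=\sum_{m=1}^kc_m\frac km\,\bar f_m(S)\in[0,kf(S)].$$

**Algorithm 1.**

1. Compute the weights of Lemma 6, and choose any base $S$.
2. Repeat $\lceil4k^2/\varepsilon\rceil$ times: estimate $\Phi(S-i+j)$ by sampling for every exchange $(i,j)$, and perform the exchange with the largest estimate.
3. Return the visited base with the largest value of $f$.

### 3.1 A Drift Inequality with Delay

A *block function* is a $\gamma$-weakly submodular function on $\{b_1,g_1,\dots,b_k,g_k\}$. The elements of $S=\{b_i\}$ are *bad*, and those of $O=\{g_i\}$ are *good*. Let

$$\delta_m=\sum_{i=1}^k\mathbb E[f(R+g_i)-f(R+b_i)],\qquad \delta=\max\{0,\delta_1,\dots,\delta_k\},$$

where $R$ is a uniform $(m-1)$-element subset of $S-b_i$.

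**Lemma 5.** *For every block function, $\varphi(t)=f(O)-F(t\mathbf 1_S)$ satisfies $-\varphi'+\delta\ge\gamma\mathcal H[\varphi]$ on $[0,1)$. Consequently, $\lambda_\gamma f(O)\le f(S)+\delta$.*

Duality turns this bound into a potential.

**Lemma 6.** *There are weights, depending only on $\gamma$ and $k$ and computable in polynomial time, such that for every $\gamma$-weakly submodular $f$ and all bases $S,O$ of any rank-$k$ matroid,*

$$\lambda_\gamma f(O)-f(S)\le\sum_{i\in S}\bigl[\Phi(S-i+h_{S,O}(i))-\Phi(S)\bigr].\tag{3}$$

Theorem 1(1) follows by telescoping (Appendix B).

### 3.2 Limitations of All Feasible-Query Algorithms

We build the hard functions from continuous templates.

A *state* $A=(x,y,z)$, with $x,y,z\ge0$ and $x+y+z\le1$, records the fractions of blocks that are bad-only, good-only and full. We differentiate in the coordinates $(u,w,z)$, where $u=x+z$ and $w=y+z$.

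A *move* $d=(d_1,\dots,d_5)\ge0$ gives the fractions of blocks that change, respectively, from empty to bad, empty to good, empty to full, bad to full, and good to full. It must satisfy $d_1+d_2+d_3\le1-x-y-z$, $d_4\le x$ and $d_5\le y$. It leads to a state $B$ with

$$\Delta u=d_1+d_3+d_5,\qquad\Delta w=d_2+d_3+d_4,\qquad\Delta z=d_3+d_4+d_5.$$

Write $|d|=\Delta u+\Delta w$. For a function $W$ of the state, the single-element *rates* are $W_u$, $W_w$, $W_u+W_z$ and $W_w+W_z$. The sum of marginals of the move is

$$\Sigma_W=W_u\Delta u+W_w\Delta w+W_z(d_4+d_5),$$

with derivatives taken at $A$.

**Definition 7.** Let $\phi$ be increasing, concave and $C^1$ on $[0,1]$, with $\phi(0)=0$. A *template for $\phi$* is a locally Lipschitz function $W$ on the states with $w<1$ such that:

- **(T1)** $W(x,0,0)=\phi(x)$ and $W(0,y,0)=1-(1-y)^\gamma$.
- **(T2)** At almost every state $A$, the rates are nonnegative and every move satisfies $W(B)-W(A)\le\Sigma_W/\gamma$.
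- **(T3)** Every move from $(t,0,0)$ satisfies $W(B)\le\phi(t)+\phi'(t)(|d|+\mu d_4)/\gamma$.

Condition (T3) allows the first good elements to be disguised as bad ones.

**Lemma 8.** *Suppose that $\phi$ has a template, and let $\varepsilon>0$. There is $\zeta>0$ such that, for all large $k$, some block function has $f(O)\ge1-\varepsilon$ and $f(S)\le\phi(1)+\varepsilon$, and is invariant under permuting blocks. On sets with at most one element per block and at most $\zeta k$ good elements, its value depends only on cardinality.*

The main construction of the paper is the following.

**Proposition 9.** *There is a template for $1-\psi$ when $\gamma\le1/2$, and for $1-\psi_0$ when $\gamma\ge1/2$.*

These statements give the lower bounds in Theorems 1 and 3 (Appendix C). They also explain the experiments of Fu et al.

**Corollary 10.** *As the rank grows, the value of the factor-revealing program of Fu et al. (2026, Appendix D.2) tends to $\lambda_\gamma$. For $\gamma\ge1/4$, the worst-case ratio of MGPE tends to $\rho_\gamma$ as its starting time tends to $0$.*

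## 4. Bandit Subset Selection over Matroids

An adversary fixes $\gamma$-weakly submodular functions $f_1,\dots,f_T$ with values in $[0,1]$ on independent sets. In round $t$, the learner plays an independent set $S_t$ and observes only $f_t(S_t)$. Its regret is

$$\mathrm{Reg}_\rho(T)=\rho\max_{O\in\mathcal B}\sum_tf_t(O)-\mathbb E\sum_tf_t(S_t).$$

Both of our learners have the following form.

**Algorithm 2.** In each round:

1. Use the feedback so far to choose a Markov chain of exchanges.
2. Run it from a fixed base for a uniformly random number of steps in $\{0,\dots,k^2T-1\}$, reaching a base $B_t$.
3. With probability $1-\epsilon$, play $B_t$. Otherwise, play an exploratory independent set.

Let $B_t^+$ be the result of one more step. For any potential $\Phi_t:\mathcal B\to[0,k]$ fixed before step 2, telescoping gives

$$k\,\mathbb E[\Phi_t(B_t^+)-\Phi_t(B_t)]\le1/T.\tag{4}$$

So the learner's own exchanges gain almost nothing. A no-regret rule ensures that exchanges toward any fixed base gain little more. The first learner uses exponential weights over bases, and the second uses gradient ascent on the base polytope. Appendix E gives the details.

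## 5. Conclusion

Equation (1) determines the approximability of weakly submodular maximization over matroids with feasible queries, both offline and under bandit feedback. Poisson exchange attains this threshold for all $\gamma\ge1/4$, while weighted exchange exceeds $\rho_\gamma$ for small $\gamma$.

Our lower bounds do not cover algorithms that evaluate dependent sets. On general matroids, our bandit learner for $\lambda_\gamma$ takes exponential time when $\lambda_\gamma>\rho_\gamma$.

## Appendix A. Auxiliary Lemmas

### A.1 Proof of Lemma 4

The operator $\mathcal H$ preserves continuity and depends only on past values. It is Lipschitz in the supremum norm on each $[0,t_1]$ with $t_1<1$. Picard iteration therefore gives a unique $C^1$ solution.

Let $\theta(t)=(1-t^\gamma)/(1-t)$. By concavity of $t^\gamma$, it is nonincreasing and at most $1$. While $\psi$ is positive it decreases, and

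$$q(t)=\max\Bigl\{q_0(t),\max_{s\le t}Z(s,t)\Bigr\},\qquad Z(s,t)=\frac1{1+s}\Bigl[\theta(t)-\frac{t^\gamma}{1-t}\Bigl(\frac{\psi(s)}{\psi(t)}-1\Bigr)\Bigr].\tag{5}$$

Hence $q\le1$, and $\psi(t)\ge e^{-\gamma t}$ throughout.

For fixed $s$, $Z(s,t)$ is nonincreasing in $t\ge s$. If $t_1<s\le t_2$, then $Z(s,t_2)\le\theta(t_1)/(1+t_1)=Z(t_1,t_1)$. So $q$ is nonincreasing and has a limit at $1$. ∎

### A.2 Elementary Estimates

For $0<t<1$ and $a>0$, put

$$Y=\frac{1-t}t,\qquad\eta=\frac{\gamma(1-\gamma)}{1+\gamma},\qquad\eta_1=\frac{\gamma(1-\gamma)}{2-\gamma},\qquad I_a(t)=\int_0^t\min\{\gamma q_0(\tau),aY\}\,d\tau,$$

$$J(t)=t^{-\gamma}\bigl(1-(1-t)q_0(t)\bigr)-1=(1+\mu)t^{1-\gamma}q_0(t)-1 .$$

If $0\le s\le t$ and $P\ge\psi_0(s)/\psi_0(t)$, then

$$P(1+asY)\ge1+\int_s^t\gamma q_0+asY\ge1+I_a(t).\tag{6}$$

**Lemma 11.**

1. *$J$ is concave, and $J(t)\le\eta_1(1-t)$.*
2. *If $1/4\le\gamma\le1/2$ and $a\ge\frac23\gamma(1-\gamma)$, then $I_a\ge J$.*
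3. *If $\gamma\le1/4$, then $I_\eta(t)\ge\min\{J(t),\ t^{-\gamma}-1-\eta Y\}$.*

*Proof.* **Part 1.** Let $v=\mu tq_0(t)\in[0,\frac{2(1-\gamma)}{2-\gamma}]$. Then

$$t^2J''/(1+J)=v^2+(1-\gamma-v)^2-(1-\gamma).$$

This is convex in $v$ and nonpositive at both endpoints, because $(1-\gamma)(4+\gamma^2)\le(2-\gamma)^2$. Also $J(1)=0$ and $J'(1)=-\eta_1$.

**Part 2.** Differentiation shows that

$$\ln(1+J(t))=\gamma(1-\gamma)\int_t^1\frac{2\tau-1}{\tau\,(1+(1-\gamma)(2\tau-1))}\,d\tau .$$

The integrand increases with $\gamma$. Comparing with $\gamma=1/2$ and using convexity of the exponential gives

$$\frac{J(t)}{\gamma(1-\gamma)}\le\bar J(t):=\frac{12\sqrt t}{1+2t}-4 .$$

Since $\gamma\ge1/4$,

$$\frac{I_a(t)}{\gamma(1-\gamma)}\ge\bar I(t):=\frac23\int_0^t\min\Bigl\{\frac2{1+6\tau},Y\Bigr\}d\tau .$$

On the three intervals separated by $1/3$ and $(3+\sqrt{33})/12$, the function $\bar I$ equals

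$$\tfrac29\ln(1+6t),\qquad\tfrac29\Bigl[1-\tfrac Y2+\ln\tfrac{Y(1+6t)}2\Bigr],\qquad\tfrac23(1-t).$$

These pieces are concave and their derivatives match, so $\bar I$ is concave. The function $\bar J$ is concave, with maximum $\bar J(1/2)<0.2427$. We compare the two on five intervals.

- On $(0,\frac14]$, $\bar J\le0$.
- On $[\frac14,\frac13]$, $\bar J<0.16$ and $\bar I>0.2$.
- On $[\frac13,\frac35]$, $\bar I>0.243$, since this holds at both ends.
- On $[\frac35,\frac34]$, use the tangent to $\bar J$ at $\frac23$. Its values at the ends are below $0.230$ and $0.162$, while $\bar I(\frac35)>0.243$ and $\bar I(\frac34)=\frac16$.
- On $[\frac34,1)$, $\bar J\le\frac23(1-t)=\bar I$ by part 1.

**Part 3.** If $\eta Y\le\gamma q_0(t)$, then $I_\eta=\eta(1-t)\ge J$. Assume otherwise. We have

$$\frac{1+\gamma}{\gamma^2}(t^{-\gamma}-1-\eta Y)=\int_0^Y\Bigl[2-\frac{1+\gamma}\gamma\bigl(1-(1+v)^{\gamma-1}\bigr)\Bigr]dv\le\hat J(t):=20(t^{-1/4}-1)-3Y,$$

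because the integrand increases with $\gamma$. The function $\hat J$ increases up to $t=(3/5)^{4/3}\approx0.506$ and then decreases. Its maximum is below $0.785$.

Next, $(1+\gamma)q_0(\tau)/\gamma$ is monotone in $\gamma$, so

$$\hat I:=\frac{1+\gamma}{\gamma^2}I_\eta\ge\int_0^t\min\Bigl\{\frac5{1+6\tau},\frac1{2\tau},3Y\Bigr\}d\tau .$$

This gives three lower bounds.

- For $t\in[\frac14,\frac12]$, the integrand is at least $3$ on $[0,\frac19]$ and at least $2$ on $[\frac19,\frac14]$. So $\hat I\ge\frac{11}{18}+\frac12\ln4t$.
- For $t\in[\frac12,\frac34]$, integration gives $\hat I\ge\frac12+\frac12\ln\min\{4t,6(1-t)\}$.
- For $t\ge\frac34$, our assumption gives $\hat I\ge(1+\gamma)tq_0(t)/\gamma\ge\frac12$.

The following table finishes the proof.

| $t$ | $(0,\frac14]$ | $[\frac14,\frac38]$ | $[\frac38,0.7]$ | $[0.7,\frac34]$ | $[\frac34,1)$ |
|---|---|---|---|---|---|
| $\hat J\le$ | $0$ | $0.56$ | $0.785$ | $0.58$ | $0.492$ |
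| $\hat I\ge$ | $0$ | $0.61$ | $0.793$ | $0.70$ | $0.5$ |

∎

## Appendix B. Proofs of Section 3.1

### B.1 Proof of Lemma 5

Let $D_b=\sum_i\nabla_{b_i}F(t\mathbf 1_{S-b_i})=-\varphi'(t)$ and $D_g=\sum_i\nabla_{g_i}F(t\mathbf 1_{S-b_i})$. The difference $D_g-D_b$ is a binomial average of the $\delta_m$, so $D_g\le D_b+\delta$. Summing (2) gives $(1+\mu t)(D_b+\delta)\ge\gamma\varphi(t)$, which is the first branch.

For the second branch, fix a set $A$. Let $g(v)$ be the expected value of $A$ together with a sample of $O$ at rate $v$. Weak submodularity gives $(1-v)g'(v)\ge\gamma(f(O)-g(v))$, and hence

$$f(O)-g(1-t)\le t^\gamma\bigl(f(O)-f(A)\bigr).\tag{7}$$

Now sample $E\subseteq[k]$ at rate $1-t$ and, independently, $Z\subseteq[k]$ at rate $s$. Put

$$R=\{b_i:i\notin E\},\qquad B=R\cup\{g_i:i\in E\}\cup\{b_i:i\in Z\}.$$

Monotonicity and (7), applied with $A=\{b_i:i\in Z\}$, give $f(O)-\mathbb Ef(B)\le t^\gamma\varphi(s)$. Weak submodularity for $R\subseteq B$ then yields

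$$(1-t)(D_g+sD_b)\ge\gamma\bigl(\varphi(t)-t^\gamma\varphi(s)\bigr).$$

This implies the second branch.

Finally, let $e=\varphi-f(O)\psi$, so that $e(0)=0$. Fix $\epsilon>0$, and suppose that $t<1$ is the first point with $e(t)=\epsilon+(\delta+\epsilon)t$. Then $e'(t)\ge\delta+\epsilon$. But $e(t)>0$ and $e(s)\le e(t)$ for $s\le t$, so $\mathcal H[\varphi](t)\ge f(O)\mathcal H[\psi](t)$. This gives $e'(t)\le\delta$, a contradiction. Thus $e(1)\le\delta$, which is the claim. ∎

### B.2 Proof of Lemma 6

The block functions with values in $[0,1]$ form a polytope. By Lemma 5 and the minimax theorem, there is $c\ge0$ with $\sum_mc_m\le1$ such that every block function satisfies

$$\lambda_\gamma f(O)\le f(S)+\sum_mc_m\delta_m.\tag{8}$$

Given bases $S,O$, substitute $b_i\mapsto i$ and $g_i\mapsto h_{S,O}(i)$. Since

$$\sum_i\bigl[\bar f_m(S-i+h_{S,O}(i))-\bar f_m(S)\bigr]=\tfrac mk\,\delta_m,$$

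inequality (8) becomes (3).

To compute $c$, note that it suffices to check (8) for functions invariant under permuting blocks. These form a cone with $O(k^3)$ variables and $O(k^8)$ inequalities. By Farkas' lemma, maximizing the coefficient of $f(O)$ in (8) over $c$ is a linear program of polynomial size. ∎

### B.3 Proof of Theorem 1(1)

Every queried set is independent and so has value at most $\mathrm{OPT}$. By Hoeffding's inequality, polynomially many samples make all estimates accurate to $\varepsilon\,\mathrm{OPT}/(8k)$ with probability at least $1-\varepsilon/2$.

On this event, (3) shows that a step from $S$ raises $\Phi$ by at least

$$\bigl((\lambda_\gamma-\varepsilon/4)\,\mathrm{OPT}-f(S)\bigr)/k .$$

The total increase is at most $k\,\mathrm{OPT}$. So some visited base has value at least $(\lambda_\gamma-\varepsilon/2)\mathrm{OPT}$. ∎

## Appendix C. Proofs of Section 3.2

### C.1 Proof of Lemma 8

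Fix $\vartheta<1$ and work on $w\le(1+\vartheta)/2$, where $W$ is Lipschitz.

**Disguising the good elements.** Extend $\phi$ beyond $1$ by its tangent, and put $G=\phi(u+w+\mu z)$. Then

$$\Sigma_G=\phi'(u+w+\mu z)\,\bigl(|d|+\mu(d_4+d_5)\bigr).$$

Concavity and $\mu d_3\le\kappa|d|$ show that $G$ satisfies (T2).

For small $\delta>0$, let $\chi(w)$ be $\delta\ln(\delta/w)$ clipped to $[0,1]$, and set $\widetilde W=(1-\chi)W+\chi G$. We have $G-W=O(w)$ and $|\chi'|\le\delta/w$. So, almost everywhere,

$$\nabla\widetilde W=(1-\chi)\nabla W+\chi\nabla G+O(\delta).$$

For a move from $A$ to $B$,

$$\widetilde W(B)-\widetilde W(A)=(1-\chi_A)[W(B)-W(A)]+\chi_B[G(B)-G(A)]+(\chi_A-\chi_B)[W(B)-G(A)].$$

The last coefficient is nonnegative, and it vanishes unless $w_A\le\delta$. The state $B$ is reachable from $(u_A,0,0)$ by a move of size $|d|+w_A$ with fourth component $d_4+z_A$. So when $w_A\le\delta$, (T3) and uniform continuity of $\phi'$ give

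$$W(B)-G(A)\le\Sigma_G/\gamma+o(1)|d|+O(w_A)\qquad\text{as }\delta\to0 .$$

Moreover, $(\chi_A-\chi_B)w_A\le\delta\,\Delta w$. Hence there is $\epsilon'>0$, tending to $0$ with $\delta$, such that almost everywhere

$$\text{the rates of }\widetilde W\text{ are at least }-\epsilon',\qquad\widetilde W(B)-\widetilde W(A)\le\Sigma_{\widetilde W}/\gamma+\epsilon'|d|.\tag{9}$$

**Smoothing.** Let $\zeta=\frac12\min\{\delta e^{-1/\delta},1-\vartheta\}$. For $x+y+z\le\vartheta$, define $V(A)=\mathbb E\,\widetilde W(A+\Xi)$. Here $\Xi$ has a smooth density on the nonnegative triples with sum at most $\zeta$.

Moves inside this smaller simplex remain valid after the shift. So $V$ is smooth and satisfies (9) everywhere. If $z=0$ and $y\le\zeta$, then $\chi=1$ at $A+\Xi$, and $V$ depends only on $x+y$.

**Discretizing.** For a set $R$ with state $A(R)$, put

$$f(R)=V(\vartheta A(R))-V(0)+c|R|/k,\qquad c=2\epsilon'\max\{1,1/\kappa\}.$$

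Each marginal of the first term is $\vartheta/k$ times the corresponding rate, plus $O(k^{-2})$. The last term contributes $c/k$ to each marginal. It also contributes slack $\kappa c/k$ per added element to the weak submodularity inequality, after dividing that inequality by $\gamma$. By (9), $f$ is monotone and $\gamma$-weakly submodular for large $k$.

As $\delta\to0$, we have $f(O)\to1-(1-\vartheta)^\gamma$ and $f(S)\to\phi(\vartheta)$. Choose $\vartheta$ close to $1$ and then $\delta$ small. ∎

### C.2 Proof of Proposition 9 for $\gamma\le1/2$

In this subsection and the next, write $N=1-W$ and

$$\bar w=1-w,\qquad\bar x=x/\bar w,\qquad r=\Delta w/\bar w,\qquad\sigma=1-r,\qquad\hat d_i=d_i/\bar w .$$

Blocks that remain bad-only contain no good element, so $\bar x\le\sigma+\hat d_4$. The weighted AM–GM inequality $\sigma^{1-\gamma}\le\gamma+(1-\gamma)\sigma$ gives

$$\sigma^\gamma-\sigma\ \ge\ (1-\gamma)r\sigma^\gamma\ \ge\ \frac{\kappa r\sigma}{1+\kappa\sigma}.\tag{10}$$

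With $\eta$ as in Appendix A.2, define

$$N=\bar w^\gamma e^{\Theta},\qquad\Theta(u,w,z)=\min_{0\le s\le u}\Bigl[\ln\psi(s)+\eta\,\frac{(sw-z)_+}{1-w}\Bigr].$$

This function is locally Lipschitz and satisfies (T1).

**Verification of (T2).** The formula for $\Theta$ makes sense for all $u\in[0,1]$, $w\in[0,1)$ and $z\ge0$. It is nonincreasing in $u$ and $z$, and nondecreasing in $w$. By Lemma 4, it is convex in $(u,z)$ for fixed $w$.

At a point of differentiability, put $\alpha=-\Theta_u\ge0$ and $\beta=-\bar w\Theta_z\in[0,\eta]$. Along the line $(u,w+h,z+\bar xh)$, the quantity $(sw-z)/(1-w)$ becomes $\bar x-s+(s-u)/(\bar w-h)$. This is nonincreasing in $h$, so $\Theta_w\le\beta\bar x/\bar w$. Therefore

$$W_u=N\alpha,\qquad W_z=N\beta/\bar w,\qquad W_w\ge N(\gamma-\beta\bar x)/\bar w\ge0 .$$

Since $\bar xr-\hat d_4\le\sigma r$,

$$\Sigma_W/N\ge\gamma r-\beta\sigma r+\alpha\Delta u+\beta\hat d_5 .$$

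Monotonicity in $w$ and convexity give $\Theta(B)\ge\Theta(A)-\alpha\Delta u-\beta(r+\hat d_5)$. Hence

$$\bigl(W(B)-W(A)\bigr)/N\le1-\sigma^\gamma+\beta r\sigma^\gamma+\alpha\Delta u+\beta\hat d_5 .$$

It thus suffices that $\sigma^\gamma-\sigma\ge\beta r(\sigma/\gamma+\sigma^\gamma)$. This follows from (10), because $\eta(1/\gamma+1)=1-\gamma$.

**Verification of (T3).** By continuity, assume $0<t<1$. Write $q=q(t)$ and $q_0=q_0(t)$, and now let $(u,w,z)$ describe the endpoint $B$. Then $z=d_3+d_4\le\Delta u+d_4$. We must show that

$$N(B)/\psi(t)\ge L:=1-q(\Delta u+w+\mu d_4).\tag{11}$$

*Step 1: reduction to $w\le1-t$.* Increase $d_4$ while keeping the other components fixed. Then $\ln N$ falls at rate at most $(\gamma+\eta)/\bar w\le1/\bar w$, so $N/\bar w$ does not decrease.

The function $L$ is affine in $\bar w$. At $\bar w=0$ its value is at most $1-q(1+\mu t)\le0$, so $L/\bar w$ does not increase. Since $d_2+d_3\le1-t$, it suffices to treat $w\le1-t$.

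*Step 2: an interpolation fact.* Put $X=w/\bar w\in[0,Y]$. For $p\in\{q,q_0\}$, consider

$$\bar w^{-\gamma}(1-pw)=(1-p)(1+X)^\gamma+p(1+X)^{\gamma-1}.$$

This is convex in $X$, because $\gamma(1-p)\le2(1-\gamma)tp\le(2-\gamma)\bar wp$. Consequently, for $P\ge1$ and $a\ge0$, if

$$P\bar w^\gamma(1+aX)\ge1-pw\tag{12}$$

holds at $w=1-t$, then it holds for all $w\in[0,1-t]$.

Now fix $s\in[0,u]$ in the definition of $\Theta$, and put $P=\psi(s)/\psi(t)$.

*Step 3: the case $s\le t$.* As $\mu\ge1$, it suffices to prove

$$P\bar w^\gamma\bigl(1+\eta(sw-z)_+/\bar w\bigr)\ge1-q(w+z).$$

The difference of the two sides is affine for $z\in[0,sw]$ and increases afterwards. So we check $z=sw$ and $z=0$.

At $z=sw$ the claim is $P\bar w^\gamma\ge1-q(1+s)w$. This holds at $w=0$, and at $w=1-t$ by (1). Concavity gives it in between.

At $z=0$, Step 2 reduces the claim to

$$P(1+\eta sY)\ge t^{-\gamma}(1-q(1-t)).\tag{13}$$

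If $q\le\eta t^{\gamma-1}$, then (1) gives $P\ge t^{-\gamma}(1-q(1-t))-\eta sY$, and (13) follows. Otherwise, the right side of (13) is at most

$$1+\min\{J(t),\,t^{-\gamma}-1-\eta Y\}.$$

Lemma 4 gives $P\ge\psi_0(s)/\psi_0(t)$. So (13) follows from (6) and Lemma 11(2,3).

*Step 4: the case $s>t$.* Convexity gives $P\ge1-\gamma q\Delta u$. Put

$$H=\bar w^\gamma\bigl(1+\eta_1(tw-z)_+/\bar w\bigr)\le\bar w^\gamma(1+\eta_1w)\le1 .$$

Since $\eta_1\le\eta$, the term of $N(B)/\psi(t)$ indexed by $s$ is at least $PH\ge H-\gamma q\Delta u$. It therefore suffices to prove $H\ge1-q_0(w+(1-\gamma)z)$.

For $z=0$ this follows from Lemma 11(1) and Step 2. If $J(t)\ge0$, then $H$ falls in $z$ at rate at most

$$\eta_1t^{\gamma-1}\le\eta_1(1+\mu)q_0=(1-\gamma)q_0,$$

as required. If $J(t)<0$, then (12) with $P=1$ and $a=0$ already gives $H\ge\bar w^\gamma\ge1-q_0w$. This proves (11). ∎

### C.3 Proof of Proposition 9 for $\gamma\ge1/2$

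Define $W=\min\{W^0,W^1\}$, where

$$W^0=1-\bar w^\gamma\psi_0(u),\qquad W^1=1-\bar w^\gamma\psi_0(\xi),\qquad\xi=\frac{u+\mu z}{1+\mu w}\in[0,1].$$

Condition (T1) is immediate. We have $W^1\le W^0$ exactly when $z\le uw$. For (T2), it suffices to verify the conditions for each piece at the states where that piece is the smaller one.

The rates of $W^0$ are nonnegative. By convexity of $\psi_0$ and $1-\sigma^\gamma\le r$, its gain is at most $W^0_u\Delta u+W^0_w\Delta w/\gamma$. This settles $W^0$.

For $W^1$, let $N=1-W^1$ and $p=1/((1+\mu\xi)(1+\mu w))$. Then

$$W^1_u=\gamma Np,\qquad W^1_z=\gamma N\mu p,\qquad W^1_w=\gamma N(1/\bar w-\mu\xi p)\ge W^1_u,$$

with equality at $w=0$. So the rates are nonnegative, and at $(t,0,0)$ we have $\Sigma_{W^1}=-\psi_0'(t)(|d|+\mu d_4)$. Both (T2) and (T3) will follow once we prove the move inequality for $W^1$ at *every* state with $z\le uw$. At such a state, $\xi\le u\le\bar x\le\sigma+\hat d_4$.

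Put

$$\omega=\frac{\bar w}{1+\mu w}\in(0,1],\qquad\beta=\frac{\gamma\sigma^\gamma}{1+\mu\omega r},\qquad m=p\bigl(\Delta u+\mu(d_4+d_5)-\mu\xi\Delta w\bigr).$$

Then $\Sigma_{W^1}=\gamma N(r+m)$ and

$$\frac{\Delta\xi}{1+\mu\xi}=\frac{m+\mu pd_3}{1+\mu\omega r}.$$

Convexity of $\psi_0$ gives $N(B)/N\ge\sigma^\gamma-\beta(m+\mu pd_3)$. Using $m\ge p(d_3+\mu d_4-\mu\xi\Delta w)$, we find that $\Sigma_{W^1}/\gamma-(W^1(B)-W^1(A))\ge NE$, where

$$E=\sigma^\gamma-\sigma+\omega\,\frac{(1-\beta-\beta\mu)\hat d_3+(1-\beta)\mu(\hat d_4-\xi r)}{1+\mu\xi}.$$

We show that $E\ge0$. The case $r=0$ is trivial. For fixed $r>0$ and $\omega$, $E$ is linear-fractional in $(\hat d_3,\hat d_4,\xi)$ on the polytope

$$\hat d_3,\hat d_4\ge0,\qquad\hat d_3+\hat d_4\le r,\qquad0\le\xi\le\sigma+\hat d_4 .$$

It therefore suffices to check the six vertices. At $(0,0,0)$, $(0,r,0)$ and $(0,r,1)$, the fraction is nonnegative.

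*Vertex $(r,0,0)$.* We have $\beta(1+\mu)-1\le(2-\gamma)\sigma^\gamma-1\le(1-\gamma)\sigma^\gamma$, and (10) applies.

*Vertex $(r,0,\sigma)$.* Here

$$E=\sigma^\gamma-\sigma-\frac{r\omega K}{1+\mu\sigma},\qquad K=\beta(1+\mu r)+\mu\sigma-1.$$

If $\mu\sigma\le1$, then

$$K\le\sigma^\gamma\bigl(\gamma(1+\mu r)+\mu\sigma-1\bigr)=(1-\gamma)\sigma^\gamma(1+\mu\sigma).$$

If $\mu\sigma\ge1$, then $\omega(1+\mu r)\le1+\mu\omega r$ gives

$$\omega K\le\gamma+\mu\sigma-1\le\frac1{1+\kappa\sigma}+\mu\sigma-1=\frac{\kappa\sigma(1+\mu\sigma)}{1+\kappa\sigma}.$$

In both cases (10) gives $E\ge0$.

*Vertex $(0,0,\sigma)$.* The product $\omega(1-\beta)$ increases with $\omega$, so we may take $\omega=1$. After multiplication by $(1+\mu\sigma)/(\kappa r\sigma^\gamma)$, the claim becomes

$$\frac{2-\gamma}r\int_\sigma^1\tau^{-\gamma}d\tau+\frac{2\gamma\sigma}{1+\mu r}\ge2 .$$

Bernoulli's inequality gives $\tau^{-\gamma}\ge1+2\gamma(\tau^{-1/2}-1)$. With $v=\sqrt\sigma$, it remains to prove

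$$2(2-\gamma)\frac{1-v}{1+v}+\frac{2\gamma v^2}{2r+\gamma(1-2r)}\ge1.\tag{14}$$

At $\gamma=1/2$, clearing denominators turns (14) into the true inequality

$$5v^3-v^2-6v+3=(v-0.7)^2(5v+6)+0.06-0.05v\ge0 .$$

If $r\le1/2$, the left side of (14) is concave in $\gamma$. At $\gamma=1$ the inequality holds because $2v^2\ge1$.

If $r\ge1/2$, the second term is at least $4\gamma v^2/(3-2v^2)$, with equality at $\gamma=1/2$. The resulting lower bound is affine in $\gamma$. At $\gamma=1$ the required inequality reads

$$10v^3+2v^2-9v+3=(v-\tfrac12)^2(10v+12)+\tfrac v2\ge0 .$$

So (14) holds for all $\gamma\in[1/2,1]$. ∎

### C.4 Proofs of Theorem 1(2), Theorem 3(3) and Corollary 10

Take $f$ from Lemma 8 and Proposition 9, with an error parameter much smaller than $\varepsilon$. In both ranges of $\gamma$ we have $\phi(1)\le\lambda_\gamma$.

Form a partition matroid with $k$ blocks of capacity one and size $\lceil2/\zeta\rceil$. In each block, independently, map one uniformly random element to $g_i$ and all others to $b_i$. Substitution gives a $\gamma$-weakly submodular objective. Its optimum does not depend on the random choices, and we scale it to $1$.

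By Hoeffding's inequality, a fixed independent set contains more than $\zeta k$ good elements with probability at most $e^{-\zeta^2k/2}$. Otherwise its value is a fixed function of its size, and is at most $\lambda_\gamma+\varepsilon/4$.

Fix the algorithm's random bits, and run it on these size-based answers. Suppose that it produces $M$ sets, counting its output. With probability at least $1-Me^{-\zeta^2k/2}$, the true run is identical and all these sets have value at most $\lambda_\gamma+\varepsilon/4$. For $M\le e^{\zeta^2k/4}$ and large $k$, each set therefore has expected value at most $\lambda_\gamma+\varepsilon/2$.

Since $n=\Theta(k)$, averaging over the hidden choices proves Theorem 1(2). Using the same objective in every round proves Theorem 3(3).

The program of Fu et al. minimizes $f(S)$ over symmetric block functions with $f(O)=1$, all $\delta_m\le0$, and $O$ an optimal base. By Lemma 5 its value is at least $\lambda_\gamma$. The function of Lemma 8 has all $\delta_m=0$ once $\zeta k\ge1$. Divide it by $f(O)$ and truncate at $1$, which preserves weak submodularity (Fu et al., Appendix D.1). The result is feasible, with value arbitrarily close to $\lambda_\gamma$.

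After adding an arbitrarily small modular bonus on the bad elements, MGPE started at $S$ never moves. Theorem 2 and the guarantee of Fu et al. now give the last claim. ∎

## Appendix D. Proof of Theorem 2

**The case $\gamma\ge1/2$.** Apply Lemma 5 to the function of Lemma 8, which has $\delta=0$. This gives $\lambda_\gamma(1-\varepsilon)\le\rho_\gamma+\varepsilon$ for every $\varepsilon>0$. With Lemma 4, we get $\lambda_\gamma=\rho_\gamma$.

**The case $1/4\le\gamma\le1/2$.** Here $a=\gamma/(2-\gamma)\ge\frac23\gamma(1-\gamma)$. By (6) and Lemma 11(2), for $s\le t$,

$$\frac{\psi_0(s)}{\psi_0(t)}\ge(1+J(t))(1-asY)=t^{-\gamma}\bigl(1-q_0(t)(1+s)(1-t)\bigr).$$

So the first branch attains the maximum in $\mathcal H[\psi_0]$. By uniqueness, $\psi=\psi_0$.

**The case $\gamma=0.1$.** At $t=0.6$,

$$\psi_0(t)\bigl(1-(1-t)q_0(t)\bigr)>0.952>t^\gamma .$$

So $\psi_0$ does not solve (1). Hence $q>q_0$ on some interval, and $\lambda_\gamma>\rho_\gamma$.

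**The limit $\gamma\to0$.** By (5),

$$\ln\frac{1-\rho_\gamma}{1-\lambda_\gamma}=\gamma\int_0^1(q-q_0),\qquad0\le\frac{q(t)-q_0(t)}\gamma\le\frac{\theta(t)}\gamma\le\frac{\ln(1/t)}{1-t}.$$

Thus $\lambda_\gamma=\rho_\gamma+O(\gamma^2)=o(\gamma)$, so $\psi(s)/\psi(t)-1=o(\gamma)$ uniformly. For fixed $t\in(0,1)$, (5) now gives

$$\frac{q(t)}\gamma\to\max\Bigl\{\frac1{2t},\frac{\ln(1/t)}{1-t}\Bigr\},\qquad\frac{q_0(t)}\gamma\to\frac1{2t}.$$

Dominated convergence completes the proof. ∎

## Appendix E. Proofs of Section 4

In both proofs, the claimed bound is trivial if the chosen $\epsilon$ exceeds $1$.

### E.1 Proof of Theorem 3(1)

Maintain exponential weights $p_t$ over $\mathcal B$, initially uniform. From a base $S$, the chain draws $O\sim p_t$ and a uniform $i\in S$, and moves to $S-i+h_{S,O}(i)$. Let $\Phi_t$ be the potential of Lemma 6 for $f_t$, and define

$$G_t(O)=\sum_{i\in B_t}\Phi_t(B_t-i+h_{B_t,O}(i)).$$

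By (3) and (4), every fixed base $O$ satisfies

$$\lambda_\gamma f_t(O)-\mathbb Ef_t(B_t)\le\mathbb E[G_t(O)-\langle p_t,G_t\rangle]+1/T .$$

To explore, draw $(i,j)$ uniformly from $B_t\times U$, and draw $m$ with probability $c_m$. If $(i,j)$ is an exchange and some $m$ is drawn, play a uniform $m$-element subset $R$ of $B_t-i+j$ and set

$$\widehat G_t(O)=\frac{kn}\epsilon\cdot\frac km\,f_t(R)\,\mathbf 1\{h_{B_t,O}(i)=j\}.$$

In all other cases set $\widehat G_t=0$, and play $\varnothing$ if exploring. This estimate is unbiased, lies in $[0,k^2n/\epsilon]$, and has second moment at most $k^4n/\epsilon$.

Update $p_{t+1}\propto p_te^{\alpha\widehat G_t}$ with $\alpha=\epsilon^2/(k^4n)$. Since $\alpha\widehat G_t\le1$, the standard bound for exponential weights gives

$$\sum_t\bigl(\widehat G_t(O)-\langle p_t,\widehat G_t\rangle\bigr)\le\frac{k\ln n}\alpha+\alpha\sum_t\langle p_t,\widehat G_t^2\rangle .$$

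Adding the cost of exploration,

$$\mathrm{Reg}_{\lambda_\gamma}(T)\le1+2\epsilon T+k^5n\ln n/\epsilon^2.$$

Take $\epsilon=(k^5n\ln n/T)^{1/3}$.

On a unit-capacity partition matroid, $h_{S,O}(i)$ is the element of $O$ in the block of $i$. So $p_t$ is a product distribution and can be maintained in polynomial time. ∎

### E.2 Proof of Theorem 3(2)

Let $\nu(\tau)=\psi_0(1)q_0(\tau)/\psi_0(\tau)$. Then $((1+\mu\tau)\nu)'=\gamma\nu$ and $(1+\mu\tau)\nu\le1$, with equality at $\tau=1$. Also $\gamma\int_0^1\nu=\rho_\gamma$. For a base $S$ and an exchange $(i,j)$, define

$$\Phi_t(S)=\int_0^1\nu\,(1+\kappa\tau)\frac{F_t(\tau\mathbf 1_S)}\tau\,d\tau\in[0,k],\qquad M_t(S)=\gamma\int_0^1\nu\,F_t(\tau\mathbf 1_S)\,d\tau,$$

$$C_t(i,j)=\int_0^1\nu\,\bigl[(1+\kappa\tau)\nabla_jF_t(\tau\mathbf 1_{S-i})+\kappa\tau\nabla_iF_t(\tau\mathbf 1_{S-i})\bigr]d\tau .$$

Maintain $\mathbf x_t$ in the base polytope. From a base $S$, the chain draws an exchange from $Q_S^{\mathbf x_t}/k$.

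Now take $S=B_t$. Let $\ell_t(j)$ be the mean of $C_t(i,j)$ when $i$ is drawn with probability $Q_S^{\mathbf x_t}(i,j)/x_{t,j}$. If $x_{t,j}=0$, use any $i$ for which $(i,j)$ is an exchange. By (2),

$$\langle\mathbf 1_O,\ell_t\rangle\ge\rho_\gamma f_t(O)-M_t(S).$$

The row sums of $Q_S^{\mathbf x_t}$ and integration by parts give

$$\langle\mathbf x_t,\ell_t\rangle=\sum_{i,j}Q_S^{\mathbf x_t}(i,j)\bigl[\Phi_t(S-i+j)-\Phi_t(S)\bigr]+f_t(S)-M_t(S).$$

Subtracting and using (4),

$$\rho_\gamma f_t(O)-\mathbb Ef_t(B_t)\le\mathbb E\langle\mathbf 1_O-\mathbf x_t,\ell_t\rangle+1/T .$$

To explore, draw $j\in U$ and $\tau\in[0,1]$ uniformly, draw $i$ as above, and draw $R\sim\tau\mathbf 1_{S-i}$. Given $j$, the quantity

$$\nu(\tau)\bigl[(1+\kappa\tau)f_t(R+j)+\kappa\tau f_t(R+i)-(1+\mu\tau)f_t(R)\bigr]$$

has mean $\ell_t(j)$. Its three sets are independent, and its coefficients have absolute value at most $1$. Play one of the three sets uniformly at random. Set $\widehat\ell_t(j)$ to $3n/\epsilon$ times the corresponding term. All other coordinates are zero, as is $\widehat\ell_t$ when not exploring.

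This estimate is unbiased, and $\mathbb E\|\widehat\ell_t\|_2^2\le9n^2/\epsilon$. The base polytope has diameter at most $\sqrt{2k}$ and admits polynomial-time Euclidean projection. Projected gradient ascent (Zinkevich, 2003) therefore gives

$$\mathrm{Reg}_{\rho_\gamma}(T)\le1+\epsilon T+3n\sqrt{2kT/\epsilon}.$$

Take $\epsilon=(kn^2/T)^{1/3}$. ∎
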